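# Gradient Flow on Deep Linear Networks Approximates Every Smooth Descent Rule That Is Linear in the Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parametrizing a linear model makes gradient flow (GF) precondition the loss gradient, in a way that depends on the initialization. We determine which training rules can arise in this way. Consider any smooth rule with a finite-dimensional state whose velocity is linear in the gradient. We prove that it is a limit of GFs on fully connected linear networks if and only if it never moves uphill. The approximation holds after a constant rescaling of time and is uniform over all gradient histories of bounded length. The class includes GF on any smooth nonlinear model, and even flows with non-symmetric preconditioners. For uniformly strict descent rules and smooth losses satisfying the Polyak–Łojasiewicz condition, GF and small-step gradient descent track the rule for all time and converge linearly. The depth, width and initialization are designed for the rule and the accuracy, but not for the individual loss. We do not bound the size of the network.

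## 1 INTRODUCTION

Linear networks are the standard model for studying how over-parametrization affects optimization. Extra layers leave the function class unchanged, so their only effect is on the path that training takes. That path is well understood for balanced and spectral initializations. For general initialization, the literature mostly provides bounds on its speed. We ask which paths are possible.

Table 1: Training dynamics obtained from gradient methods.

| | model | initialization | result |
|---|---|---|---|
| [Arora et al., 2018, Bah et al., 2022] | **linear network** | balanced | one explicit flow per depth |
| [Min et al., 2023, Xu et al., 2023] | **linear network** | imbalanced | bounds on the rate |
| [Li et al., 2022] | designed smooth map | designed | mirror flows |
| [Finn and Levine, 2018, Abbe et al., 2021] | nonlinear network | designed | learning algorithms, using discrete steps |
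| This work | **linear network** | designed | **all smooth descent rules linear in the gradient** |

**Prior work** One line of work bounds the operator $\tau$ through which a linear network preconditions the gradient. [Min et al., 2022, Min et al., 2023] do so for GF, using the conserved imbalance between layers. [Xu et al., 2023], our starting point, treat two-layer gradient descent (GD) with finite width and general initialization. Their rate never beats the non-overparametrized one, and they leave its tightness open. Later work refines such rates [Xu et al., 2025, Zhang and Peyré, 2026] and studies the best bounds that the imbalances imply [Al Mamun et al., 2027].

A second line identifies the induced dynamics. Balanced networks follow a particular Riemannian gradient flow [Arora et al., 2018, Bah et al., 2022], and some two-layer networks follow time-warped mirror flows [Azulay et al., 2021]. Closest to us, [Li et al., 2022] use Nash's embedding theorem to write mirror flows as GF under a suitable smooth parametrization. That parametrization need not be a linear network.

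A third line shows that GD on designed nonlinear networks can emulate general learning algorithms [Finn and Levine, 2018, Abbe and Sandon, 2020, Abbe et al., 2021]. These constructions rely on nonlinear activations and on discrete steps. We use neither.

**Paper contributions**

- We prove that a smooth rule that is linear in the gradient can be approximated by GF on linear networks exactly when it is a descent rule (Theorem 3.1).
- We show that one designed initialization works for a whole class of smooth losses and for every sufficiently small step size. Under strict descent and the Polyak–Łojasiewicz (PL) condition, the approximation holds for all time (Theorem 3.2).
- We deduce that, on linearly independent inputs and over any finite horizon, one linear network reproduces the training predictions of any given smooth nonlinear model, for all bounded labels at once (Corollary 3.1).
- We give a quadratic loss whose local condition number no linear network improves (Proposition 3.1).

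**Notation** We use the Euclidean or Frobenius inner product and norm throughout, and write $P^*$ for the adjoint of an operator $P$. Smooth means $C^\infty$. The standard basis vectors are $e_i$.

## 2 GRADIENT FLOW FOR DEEP LINEAR NETWORKS AS A TRAINING RULE

Let $\ell$ be a loss on $\mathbb R^{n\times m}$. A linear network of depth $d$ and width $h$ minimizes
$$L(W_1,\dots,W_d)=\ell(W),\qquad W=W_1\cdots W_d,$$
where all inner dimensions equal $h$ and all entries are trained. We write GF with a time constant $\eta>0$ as $\dot W_l=-\eta\nabla_{W_l}L$.

The loss enters only through the *gradient path* $Z(t)=-\int_0^t\nabla\ell(W(s))\,ds$. With $W_{<l}=W_1\cdots W_{l-1}$ and $W_{>l}=W_{l+1}\cdots W_d$, GF reads
$$\dot W_l=\eta\,W_{<l}^\top\dot Z\,W_{>l}^\top. \tag{1}$$
Consequently
$$\dot W=\eta\,\tau(\dot Z),\qquad \tau(G)=\sum_{l=1}^d W_{<l}W_{<l}^\top\,G\,W_{>l}^\top W_{>l}. \tag{2}$$

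Equation 1 makes sense for any Lipschitz curve $Z$ with $Z(0)=0$. We call such a curve a *path*, and $\int\|\dot Z\|\,dt$ its *length*. The resulting $W(t)$ is the network's *response* to the path.

**Definition 2.1.** A *rule* consists of an initial state $\xi_0\in\mathbb R^k$ and equations
$$\dot\xi=V(\xi)\dot Z,\qquad W=\psi(\xi), \tag{3}$$
where $V$ and $\psi$ are smooth and $V(\xi):\mathbb R^{n\times m}\to\mathbb R^k$ is linear. We require that, for each $B$, the states reached by paths of length at most $B$ form a bounded set.

The rule's *preconditioner* is $P(\xi)=D\psi(\xi)V(\xi)$, so that $\dot W=P(\xi)\dot Z$. It is a *descent rule* if $\langle G,P(\xi)G\rangle\ge0$ for all $G$ and all reachable $\xi$. It is *$\alpha$-strict*, for $\alpha>0$, if the lower bound is $\alpha\|G\|^2$.

Running a rule on a loss means setting $\dot Z=-\nabla\ell(W)$. A descent rule then never increases the loss. The following are descent rules, after multiplying $V$ by a nonnegative cutoff if boundedness requires it.

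- **GF on a smooth model** $W=\psi(\xi)$ has $V=D\psi^*$.
- **Mirror flow** for a regularizer $\mathcal R$ with smooth convex conjugate $\mathcal R^*$ has $\xi=Z$ and $\psi=\nabla\mathcal R^*$.
- **Preconditioned flows** $\dot W=-P(W)\nabla\ell(W)$ with $P+P^*\succeq0$ have $\xi=W$. They include natural gradient flow for a fixed metric, and rotating flows $P=I+J$ with $J$ skew-symmetric.

Momentum and Adam are not rules in this sense, because their state velocities are not linear in the gradient.

## 3 UNIVERSALITY OF GRADIENT FLOW FOR DEEP LINEAR NETWORKS

We describe the obstacles and our strategy in §3.1 and state the characterization in §3.2. In §3.3 we apply it to training on a loss, including with finite step size.

### 3.1 Challenges in Prescribing the Dynamics

**Structure of $\tau$** By equation 2, $\tau$ is a sum of operators $G\mapsto\langle E,G\rangle E$ with each $E$ of rank one. It is therefore symmetric, and when $n,m\ge2$ it belongs to a proper subcone of the positive semidefinite operators. The preconditioner of a descent rule need have neither property.

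**Feedback** Suppose one part of a network computes a quantity that sets the gain of another part. The second part then sends a gradient back into the first and corrupts it. Giving the first part a strong connection to the output protects it, but then it contaminates $W$.

We proceed in four steps.

**Step 1. Circuits (Appendix A).** A large imbalance lets us nearly freeze any chosen entries. A fully connected network can thus imitate a circuit with constant and trainable edges.

**Step 2. Internal signals (Appendix B).** A circuit can compute the state of any rule at an internal node, provided that very little gradient is sent back through that node.

**Step 3. Gain without feedback (Appendix C).** We build the output from threshold units and steer each unit only while its value is locally constant. Two gates in series disconnect the steering before the value changes. The harmful feedback then vanishes exactly.

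**Step 4. Removing the structure of $\tau$ (Appendix D).** Let $\nu$ be the direction of the error between the output and the target. We choose a preconditioner $S$ of the admissible form with $S\nu=P^*\nu$. Then $\langle\nu,(S-P)\dot Z\rangle=0$ for every $\dot Z$, so the error can rotate but cannot grow.

Step 4 is in the spirit of Nash's corrugations [Nash, 1954]. The fixed-length error resembles the frame in bicycle kinematics [Foote et al., 2013].

### 3.2 Characterization of the Attainable Rules

**Theorem 3.1** (Attainable rules)**.** *For a rule as in Definition 2.1, the following are equivalent.*

1. *It is a descent rule.*
2. *For all $B,\varepsilon>0$ there are a depth $d$, a width $h$, a time constant $\eta>0$ and initial weights with product $\psi(\xi_0)$ such that, over all paths of length at most $B$, the solutions of equation 1 are uniformly bounded and*
$$\|W(t)-\psi(\xi(t))\|\le\varepsilon.$$

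*If the rule is $\alpha$-strict, the network can also be chosen so that $\eta\tau\succeq\frac\alpha2I$ along all these paths.*

Every linear network, cut off outside a bounded set of weights, is itself a descent rule. Linear networks and descent rules therefore have the same uniform limits on paths of bounded length.

This limits what any theory of general initialization can establish. Suppose a property of responses is closed under uniform limits and holds for linear networks of every depth, width, initialization and time constant. Then it holds for every descent rule, and so it cannot distinguish linear networks from smooth nonlinear ones.

### 3.3 Linear Convergence and Finite Step Size

Fix a descent rule and let $W_0=\psi(\xi_0)$. Let $\mathcal L(K,M)$ be the set of losses $\ell\ge0$ with $K$-Lipschitz gradient and $\ell(W_0)\le M$. Let $\mathcal L(K,M,\mu)$ be the subset satisfying the PL condition $\frac12\|\nabla\ell\|^2\ge\mu\ell$. Write $W^\ell(t)$ for the output of the rule when it is run on $\ell$.

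**Theorem 3.2** (Tracking and linear convergence)**.** *Fix $K,M,\varepsilon>0$.*

*(a) For each $T>0$ there are an initialized linear network and $\eta,\Delta_0>0$ such that, for every $\ell\in\mathcal L(K,M)$, GF satisfies*
$$\|W(t)-W^\ell(t)\|\le\varepsilon\qquad(t\le T).$$
*For every $0<\Delta\le\Delta_0$, the products $W^{(k)}$ generated by GD with step size $\eta\Delta$ satisfy $\|W^{(k)}-W^\ell(k\Delta)\|\le\varepsilon$ for $k\Delta\le T$.*

*(b) If the rule is $\alpha$-strict and $\mu>0$, the same holds on $\mathcal L(K,M,\mu)$ with $T=\infty$. Moreover,*
$$\ell(W(t))\le e^{-\alpha\mu t}\ell(W_0),\qquad \ell(W^{(k)})\le(1-\alpha\mu\Delta/2)^k\ell(W_0).$$

Part (b) covers the under-determined least squares losses of [Xu et al., 2023]. Since it holds for all time, the network also selects the same minimizer as the rule, up to $\varepsilon$.

**Corollary 3.1** (Nonlinear models)**.** *Let $X\in\mathbb R^{N\times n}$ have rank $N$. Let $F(\theta)\in\mathbb R^{N\times m}$ be the predictions on $X$ of a model that is smooth in $\theta$, and fix $\theta_0$ and $T,R,\varepsilon>0$. There are an initialized linear network and $\eta>0$ with the following property. For every $Y$ with $\|Y\|\le R$, GF on $\frac12\|Y-F(\theta)\|^2$ from $\theta_0$ and GF on $\frac12\|Y-XW_1\cdots W_d\|^2$ with time constant $\eta$ satisfy*
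$$\|XW(t)-F(\theta(t))\|\le\varepsilon\qquad(t\le T).$$

Both results are proved in Appendix E.

**Comparison with the non-overparametrized problem** Theorem 3.2 controls absolute error. Very close to a minimizer, the structure of $\tau$ matters again.

**Proposition 3.1.** *Let $n=m=2$ and $\kappa\ge1$. There is a quadratic loss whose Hessian $\mathcal H$ has condition number $\kappa$ such that, for every depth, width and choice of weights,*
$$\lambda_{\max}(\tau\mathcal H)\ge\kappa\,\lambda_{\min}(\tau\mathcal H).$$

For this loss, a linear network can follow the Newton flow $P=\mathcal H^{-1}$ to any prescribed accuracy. Its own linearized dynamics are nevertheless never better conditioned than those of plain GD. The loss is not of the form $\frac12\|Y-XW\|^2$ when $\kappa>1$, so this does not settle the tightness question of [Xu et al., 2023] for their losses. The proof is in Appendix F.

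## 4 CONCLUSIONS

Among smooth rules that are linear in the gradient, descent is the only restriction on what GF on deep linear networks can approximate. Symmetry and the rank-one structure of $\tau$ hold at each instant, but they do not survive uniform limits of trajectories.

Our construction is qualitative. It uses large networks, highly imbalanced weights and a rescaling of time, and it says nothing about typical random initializations. It remains open how large the network must be, and whether a fixed depth suffices.

## A FROM CIRCUITS TO LINEAR NETWORKS

Below, approximation is always uniform over paths of length at most a given $B$. We repeatedly use the following consequence of Grönwall's inequality. Suppose $\dot u=F(u)\dot Z$ has uniformly bounded solutions and $F$ is locally Lipschitz. Then a possibly time-dependent change of $F$ of size $\epsilon$ near these solutions changes them by $O(\epsilon)$.

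**Circuits** A *circuit* is a finite directed acyclic graph with a value on each edge. It has $n$ inputs with no incoming edges and $m$ outputs with no outgoing edges. The value of a directed route is the product of its edge values. We define three sums of route values.

- The *response* $\Phi\in\mathbb R^{n\times m}$ sums the routes from each input to each output.
- The *forward vector* $f_p\in\mathbb R^n$ sums the routes from each input to a node $p$.
- The *backward vector* $b_q\in\mathbb R^m$ sums the routes from a node $q$ to each output.

The derivative of $\Phi$ with respect to the value of an edge $p\to q$ is $f_pb_q^\top$.

Each edge is either constant or a *unit*. A unit has value $\sigma(u)$, where $\sigma$ is smooth, bounded and nondecreasing. Its state has a chosen initial value and a rate $r>0$, and it obeys
$$\dot u=r\,f_p^\top\dot Z\,b_q. \tag{4}$$
Edge values are bounded, so states are bounded in terms of $B$. A *linear unit* has $\sigma(u)=u$ on a sufficiently large interval.

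Circuits placed in parallel share only their inputs and outputs. They do not interact, and their responses add.

We can also scale a response by $c>0$, by appending edges of value $c$ at the outputs and dividing all rates by $c$. This leaves the states and the old forward vectors unchanged. Scaling at the inputs instead leaves the old backward vectors unchanged.

Call a function of the path *realizable* if circuit responses approximate it arbitrarily well. Realizable functions include the constants and are closed under sums, positive multiples and uniform limits.

**Lemma A.1.** *Let $\Psi$ be realizable, $\alpha\ge0$ and $\varepsilon>0$. There are an initialized linear network and $\eta>0$ whose response starts at $\Psi(0)$ and stays within $\varepsilon$ of $\Psi+\alpha Z$. Its weights are uniformly bounded, and $\eta\tau\succeq\frac\alpha2I$.*

*Proof.* Start with a circuit that approximates $\Psi$.

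**Replacing units by weights.** A *weight* is an edge whose value $x$ itself obeys equation 4. Any bounded, continuous, nondecreasing $\sigma$ is uniformly approximated by staircases. It is therefore also uniformly approximated by
$$\tilde\sigma(u)=c_0+\sum_jc_j\big(1+e^{-2k(u-u_j)}\big)^{-2},\qquad c_j>0,$$
with $k$ large.

Implement the $j$-th term by the series-parallel graph $c_j(1-x_1x_2)(1-x_3x_4)$. Give its four weights the rate $kr/c_j$ and a common initial value in $(0,1)$. They remain equal to some $x$ by symmetry, and
$$\dot x=-kx(1-x^2)\dot u,$$
where $u$ is defined by equation 4 for the replaced edge. Thus $w=1-x^2$ satisfies $\dot w=2kw(1-w)\dot u$. For the appropriate initial value, $w=(1+e^{-2k(u-u_j)})^{-1}$.

These graphs therefore implement $\tilde\sigma$ exactly. By Grönwall's inequality, replacing every $\sigma$ by $\tilde\sigma$ changes the response arbitrarily little.

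Add constant edges that correct the initial response to $\Psi(0)$. If $\alpha>0$, also join each input to each output by a weight with rate $\alpha$ and initial value zero. This adds $\alpha Z$ to the response.

**Writing the graph as a product.** Let the weights be $x_1,\dots,x_p$, with rates $r_1,\dots,r_p$. Use one scratch coordinate, listed first, and one coordinate per node. Process the edges in topological order. For each edge, copy the tail to the scratch coordinate, multiply by the edge value, and add the result to the head. After relabeling the weights, the response is
$$U_1\cdots U_d,\qquad d=2p+1,\qquad U_{2k}=\operatorname{diag}(x_k,1,\dots,1),$$
with constant odd factors.

**Freezing the other entries.** We use the familiar correspondence between rescaling neurons and changing learning rates. Put $W_l=S_{l-1}^{-1}U_lS_l$, where $S_l$ is positive diagonal and $S_0,S_d$ are identities. The product is unchanged, and equation 1 becomes
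$$\dot U_l=\eta\,S_{l-1}^2\,\big(U_{<l}^\top\dot Z\,U_{>l}^\top\big)\,S_l^{-2}.$$
For $0<l<d$ and small $\delta>0$, take
$$S_l^2=\begin{cases}s_l\operatorname{diag}(1,\delta,\dots,\delta),&l\text{ odd},\\ s_l\operatorname{diag}(1,\delta^{-1},\dots,\delta^{-1}),&l\text{ even}.\end{cases}$$
Set $s_0=s_d=1$. Require $\eta s_{l-1}/s_l$ to equal $r_k$ for $l=2k$ and $\delta^3$ for odd $l$. These requirements are consistent when
$$\eta^d=\delta^{3(p+1)}\prod_kr_k.$$

The entry $x_k$ now has rate $r_k$, and every other entry has rate $O(\delta)$. By Grönwall's inequality, all the $U_l$ stay within $O(\delta)$ of their values in the graph. This proves the approximation and the boundedness.

Finally, $\eta\tau$ is the sum, over all entries, of the rate times the operator $G\mapsto\langle E,G\rangle E$, where $E$ is the derivative of the product with respect to that entry. The $nm$ added weights have rate $\alpha$ and $E=e_ie_j^\top+O(\delta)$. Hence $\eta\tau\succeq\frac\alpha2I$ for small $\delta$. □

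## B COMPUTING SIGNALS AT INTERNAL NODES

A *signal* is a smooth scalar function of the state of a rule, which need not be a descent rule. Concatenating states shows that smooth functions of finitely many signals are signals.

Let $\mathcal P_0$ be the constants. Let $\mathcal P_k$ consist of the functions
$$c+\sum_{i,j}\int s_{ij}\,dZ_{ij},\qquad s_{ij}\in\mathcal P_{k-1}.$$
Each $\mathcal P_k$ is finite-dimensional. The next lemma is classical; see [Fliess, 1981] for the underlying theory.

**Lemma B.1.** *Every signal is a uniform limit of elements of $\bigcup_k\mathcal P_k$.*

*Proof.* Integration by parts gives $\mathcal P_j\mathcal P_k\subset\mathcal P_{j+k}$. The uniform closure of the union is thus an algebra. It is closed under continuous functions by Weierstrass's theorem, and under integration against $dZ_{ij}$ because lengths are bounded.

Cut $V$ off outside the reachable set. The Picard iterates of equation 3 then lie in this closure and converge uniformly. □

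Let $\mathcal F$ be the set of functions of the path that, for every $B$, are approximated arbitrarily well by the forward vector of a node in some circuit. Define $\mathcal B$ in the same way with backward vectors. Both sets contain the constants and are closed under uniform limits.

They are also linear spaces. Indeed, forward vectors can be combined at a new node with no outgoing edges, and backward vectors at a new node with no incoming edges. Neither operation changes any state.

**Loading principle** Place two circuits in parallel, with a node $p$ in the first and a node $q$ in the second. Add edges that start at $p$, at inputs or at new nodes, and end at $q$, at outputs or at new nodes.

The first circuit is affected only through the term added to $b_p$, and the second only through the term added to $f_q$. We call these terms the *loads*. If the two circuits are fixed and the loads are $O(\epsilon)$, Grönwall's inequality shows that their states change by $O(\epsilon)$. The same then holds for $f_p$, for $b_q$ and for their own responses.

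**Lemma B.2.** *For every signal $s$ and all $a\in\mathbb R^n$, $b\in\mathbb R^m$, we have $sa\in\mathcal F$ and $sb\in\mathcal B$.*

*Proof.* In the first two parts $m=1$, and we write the path as $z\in\mathbb R^n$.

**Part 1: for $m=1$, every signal lies in $\mathcal B$.** Let $\beta\in\mathcal B$ be approximated by $b_q$. Connect input $i$ to $q$ by an edge of value $\epsilon$ followed by a linear unit with rate $1/\epsilon$ and initial state zero.

The load is $O(\epsilon)$, and the unit has value $\int b_q\,dz_i$. The backward vector at its tail shows that $\beta\int\beta\,dz_i\in\mathcal B$. Applying this to $\beta+1$ and $\beta-1$ and subtracting gives
$$z_i\beta+\int\beta\,dz_i\in\mathcal B. \tag{5}$$

Assume $\mathcal P_{k-1}\subset\mathcal B$, and take $s=c+\sum_i\int s_i\,dz_i\in\mathcal P_k$. Here $s_i$ is determined by $s$, as its derivative when the path is extended in direction $e_i$. We may therefore define a linear map on $\mathcal P_k$ by
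$$\mathcal Ds=\sum_iz_is_i.$$
Equation 5 gives $(\mathcal D+1)s\in\mathcal B$.

To invert $\mathcal D+1$, extend a path with endpoint $z$ by the straight segment from $z$ to $e^rz$. Along this extension, $s$ is a polynomial in $e^r$ of degree at most $k$, and $\mathcal D$ acts as $d/dr$. Hence
$$\prod_{j=0}^k(\mathcal D-j)=0\quad\text{on }\mathcal P_k.$$
(This reflects the known spectrum of the top-to-random shuffle [Diaconis et al., 1992].) Thus $\mathcal D+1$ is invertible and $\mathcal P_k\subset\mathcal B$. Induction and Lemma B.1 finish this part.

**Part 2: for $m=1$, $Az\in\mathcal F$ for every $A\in\mathbb R^{n\times n}$.** Let $\beta$ be a signal, approximated by $b_q$. Take a linear unit whose tail has constant forward vector $a$, with rate $1/\epsilon$ and initial state zero. Join its head to $q$ by an edge of value $\epsilon$. The forward vector at the head shows that
$$\int\beta\,aa^\top dz\in\mathcal F.$$
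The matrices $aa^\top$ span the symmetric matrices. Hence $\int S\,dz\in\mathcal F$ for every symmetric matrix $S$ of signals.

Given $\rho>0$, start $\nu$ on the unit sphere and set
$$\rho\dot\nu=(S-A)\dot z,\qquad S=y\nu^\top+\nu y^\top-\langle y,\nu\rangle\nu\nu^\top,\qquad y=A^\top\nu.$$
On the sphere we have $S\nu=A^\top\nu$, so $\langle\nu,\dot\nu\rangle=0$. Thus $\nu$ stays on the sphere, and the entries of $S$ are signals. Moreover,
$$\Big\|\int S\,dz-Az\Big\|=\rho\|\nu(t)-\nu(0)\|\le2\rho.$$
Letting $\rho\to0$ proves this part.

**Part 3: general $n,m$.** By Lemma B.1 it suffices to treat $s\in\mathcal P_k$. We use induction on $k$, starting from the constants.

Suppose $se_j\in\mathcal B$ is approximated by $b_q$. By Part 2, choose a circuit with $n$ inputs and one output in which some forward vector approximates $ae_i^\top z$, on paths $z$ of length at most $B(\sup|s|+1)$.

Join its output to $q$ by an edge of value $\epsilon$, and divide its rates by $\epsilon$. The load is $O(\epsilon)$. By equation 4, this circuit is now driven by $z=\int dZ\,b_q$, which approximates $\int s\,dZ\,e_j$. Therefore
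$$a\int s\,dZ_{ij}\in\mathcal F.$$
Reversing all edges and using $se_i\in\mathcal F$ gives $b\int s\,dZ_{ij}\in\mathcal B$ in the same way. This completes the induction. □

## C CONTROLLING THE GAIN WITHOUT FEEDBACK

**Lemma C.1.** *Let $g\ge0$ be a signal and $E=ab^\top$. Then $E\int g\,\langle E,dZ\rangle$ is realizable.*

*Proof.* Put $z=a^\top Zb$ and $s=\int g\,dz$. By adding a small constant and scaling, we may assume $0<g_0\le g\le\frac12$ on paths of length at most $B$. We first build a circuit that detects whether $s$ exceeds a threshold $c$.

**An ideal state.** Fix $\omega>0$ and smooth nondecreasing functions $\sigma,\gamma$ with values in $[0,1]$ such that

- $\sigma=0$ on $(-\infty,-\omega]$ and $\sigma=1$ on $[\omega,\infty)$;
- $\gamma=0$ on $(-\infty,2\omega]$ and $\gamma=1$ on $[3\omega,\infty)$.

Define
$$\Gamma(x)=\int_{-\infty}^x\gamma,\qquad \chi(x)=\sum_\pm\gamma(\pm x)\,\gamma(\Gamma(\pm x)).$$
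Then $0\le\chi\le1$, and $\chi(x)=1$ for $|x|\ge6\omega$. Let $v$ be the signal given by
$$\dot v=\lambda(v,g)\dot z,\qquad v(0)=-c,\qquad \lambda(x,g)=1-\chi(x)(1-g).$$

To compare $v$ with $s$, put $\Theta(v,g)=\int_0^v g/\lambda(x,g)\,dx$. The integrand lies in $(0,1]$ and equals one for $|x|\ge6\omega$. Its derivative in $g$ is $(1-\chi)/\lambda^2$. Hence
$$|\Theta-v|\le6\omega,\qquad|\partial_g\Theta|\le6\omega/g_0^2,\qquad \dot\Theta=g\dot z+(\partial_g\Theta)\dot g.$$
The total variation of the signal $g$ is bounded in terms of $B$. It follows that
$$|v-(s-c)|\le C\omega, \tag{6}$$
with $C$ independent of $\omega$ and $c$.

**The circuit.** By Lemma B.2, take two circuits in parallel, with nodes $p,q$ satisfying
$$f_p\approx(1-g)a,\qquad b_q\approx\frac{\lambda(v,g)}{1-g}\,b$$
to accuracy $\epsilon_0$. Here $1/(1-g)$ is extended smoothly beyond $g\le\frac12$. Scale the first circuit at its outputs and the second at its inputs, so that their responses have norm at most $\epsilon_0$. Then add the following edges.

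1. For each sign, two units in series start at $p$. They have values $\gamma(x_\pm)$ and $\gamma(y_\pm)$, and rates $1/\epsilon$ and $1/\epsilon^2$.
2. Their heads are joined to $q$ by constant edges of values $\pm\epsilon$ and $\pm\epsilon^2$, respectively.
3. A main unit has value $\sigma(u)$ and rate one. Its tail receives $a$ from the inputs, and its head sends $b$ to the outputs.
4. The end of each two-unit chain is joined to the main unit's tail by an edge of value $-1$.
5. The end of the $+$ chain is also joined to the main unit's head by an edge of value $1$.

Write
$$c_\pm=\gamma(x_\pm)\gamma(y_\pm),\qquad r_+=\sigma(u)-1,\qquad r_-=\sigma(u).$$
The added edges contribute the following to the response:
$$\sigma(u)ab^\top-\sum_\pm c_\pm r_\pm f_pb^\top+\sum_\pm\pm\big(\epsilon\gamma(x_\pm)+\epsilon^2c_\pm\big)f_pb_q^\top. \tag{7}$$
By equation 4, their states obey
$$\begin{aligned}
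\dot x_\pm&=\pm\big(1+\epsilon\gamma(y_\pm)\big)f_p^\top\dot Zb_q-\epsilon^{-1}\gamma(y_\pm)\,r_\pm\,f_p^\top\dot Zb,\\
\dot y_\pm&=\pm\gamma(x_\pm)\,f_p^\top\dot Zb_q-\epsilon^{-2}\gamma(x_\pm)\,r_\pm\,f_p^\top\dot Zb,\\
\dot u&=\big(a-(c_++c_-)f_p\big)^\top\dot Zb.
\end{aligned} \tag{8}$$
We compare these states with the ideal values
$$x_\pm=\pm v,\qquad y_\pm=\Gamma(\pm v),\qquad u=v, \tag{9}$$
and initialize them accordingly.

**The feedback vanishes.** Suppose all five states are within $\omega/2$ of their ideal values. If $r_+\ne0$, then $u<\omega$ and so $v<3\omega/2$. This gives $x_+<2\omega$ and $y_+\le\omega/2$, so both gates of the $+$ chain are zero. The same argument applies to the other sign. Thus
$$\gamma(x_\pm)r_\pm=\gamma(y_\pm)r_\pm=0.$$

The terms of equation 8 with negative powers of $\epsilon$ therefore vanish exactly. So do the middle term of equation 7 and the corresponding load $-\sum_\pm c_\pm r_\pm b$ on $p$. The remaining loads on $p$ and $q$ are $O(\epsilon)$.

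What remains of equation 8 is a triangular system, in the order $x,y,u$. When $\epsilon=0$ and $f_p,b_q$ take their ideal values, we have $f_p^\top\dot Zb_q=\dot v$, and equation 9 solves this system. By the loading principle and successive integration, the deviations from equation 9 are at most
$$C_1\epsilon_0+C_2\epsilon.$$
The constant $C_1$ does not depend on the two supplying circuits, and $C_2$ does not depend on $\epsilon$.

Choose $\epsilon_0$ first and $\epsilon$ second, so that this bound is below $\omega/4$. By continuity, the deviations never reach $\omega/2$, and the estimates hold along the whole path.

The total response is thus arbitrarily close to $\sigma(u)E$. By equation 6, $\sigma(u)$ equals one when $s-c>(C+2)\omega$ and zero when $s-c<-(C+2)\omega$. It always lies in $[0,1]$.

**Summing thresholds.** Fix $\delta>0$, an integer $J$ with $J\delta>\sup|s|$, and $\omega$ with $(C+2)\omega<\delta/2$. Place the circuits for $c=j\delta$, $|j|\le J$, in parallel. Scale them by $\delta$ and add the constant $-J\delta E$.

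The result differs from $sE$ by at most $2\delta\|E\|$ plus an arbitrarily small error. Letting $\delta\to0$ proves the lemma. □

## D PROOF OF THEOREM 3.1

We need one fact from linear algebra.

**Lemma D.1.** *Let $\mathcal K$ be a compact set of pairs $(\nu,y)$ of $n\times m$ matrices with $\langle\nu,y\rangle>0$. There are finitely many rank-one matrices $E_j$ and smooth, compactly supported functions $g_j\ge0$ such that, on a neighborhood of $\mathcal K$,*
$$\sum_jg_j(\nu,y)\langle E_j,\nu\rangle E_j=y. \tag{10}$$

*Proof.* Fix $\nu\ne0$. Let $\mathcal C$ be the convex cone generated by the rank-one matrices $E$ with $\langle E,\nu\rangle>0$.

The function $(a,b)\mapsto a^\top\nu b$ is a nonconstant harmonic polynomial, so it has no local maximum. Hence the closure of $\mathcal C$ contains every rank-one matrix orthogonal to $\nu$.

These matrices span $\nu^\perp$. To see this, change bases on both sides so that $\nu=\operatorname{diag}(I_r,0)$. A spanning set then consists of the $e_ie_j^\top$ with $i\ne j$ or $i=j>r$, together with $(e_1+e_i)(e_1-e_i)^\top$ for $2\le i\le r$.

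The closure of $\mathcal C$ is therefore the half-space $\{y:\langle\nu,y\rangle\ge0\}$. Since $\mathcal C$ is convex, it contains the open half-space.

Now fix $(\nu,y)\in\mathcal K$. Subtract from $y$ a small positive combination of generators that span $\mathbb R^{n\times m}$, and represent the remainder in $\mathcal C$. This solves equation 10 at $(\nu,y)$, with strictly positive coefficients and with vectors $\langle E_j,\nu\rangle E_j$ that span.

By the implicit function theorem, the coefficients extend to a smooth positive solution near $(\nu,y)$. A finite partition of unity combines these local solutions. □

*Proof of Theorem 3.1.* **We first prove that 1 implies 2.** Fix $\rho>0$ and put $P_\rho=P+\rho I$. For $\|\nu\|=1$ and $\xi$ reachable with length at most $B$, the pairs $(\nu,P_\rho(\xi)^*\nu)$ lie in a compact set on which $\langle\nu,y\rangle\ge\rho$.

Apply Lemma D.1 to this set. Adjoin to the rule a state $\nu$, with $\|\nu(0)\|=1$ and
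$$\rho\dot\nu=\sum_jg_j\,E_j\langle E_j,\dot Z\rangle-P_\rho(\xi)\dot Z,\qquad g_j=g_j\big(\nu,P_\rho(\xi)^*\nu\big).$$
The enlarged state is bounded on paths of bounded length, so the $g_j$ are nonnegative signals. By equation 10,
$$\rho\langle\nu,\dot\nu\rangle=\Big\langle\sum_jg_j\langle E_j,\nu\rangle E_j-P_\rho^*\nu,\ \dot Z\Big\rangle=0.$$
Hence $\|\nu\|=1$ on all paths of length at most $B$. Integrating the equation for $\nu$ gives
$$\psi(\xi_0)+\sum_jE_j\int g_j\langle E_j,dZ\rangle=\psi(\xi(t))+\rho Z(t)+\rho\big(\nu(t)-\nu(0)\big).$$

The left side is realizable by Lemma C.1, and it lies within $\rho(B+2)$ of $\psi(\xi(t))$. Since $\rho$ is arbitrary, $\psi(\xi)$ is realizable. Lemma A.1 with $\alpha=0$ provides the network.

If the rule is $\alpha$-strict, then $\psi(\xi)-\alpha Z$ is the output of a descent rule with state $(\xi,Z)$, and so it is realizable. Lemma A.1 with this $\alpha$ gives the final assertion.

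**We now prove that 2 implies 1.** Take a path that reaches a state $\xi$, and extend it by a segment with $\dot Z=G$. Along the segment, every network satisfies
$$\frac{d}{dt}\langle G,W\rangle=\eta\langle G,\tau(G)\rangle\ge0.$$
Monotonicity passes to uniform limits, so $\langle G,\psi(\xi(t))\rangle$ is nondecreasing there. Differentiating at the start of the segment gives $\langle G,P(\xi)G\rangle\ge0$. □

## E PROOF OF THEOREM 3.2 AND COROLLARY 3.1

*Proof of Theorem 3.2.* A nonnegative loss with $K$-Lipschitz gradient satisfies $\|\nabla\ell\|^2\le2K\ell$. Put $A=\sqrt{2KM}$. Take $B=A(T+2)$ in case (a), and $B=A(2+4/(\alpha\mu))$ in case (b). Apply Theorem 3.1 with this $B$ and an accuracy $\varepsilon'$ to be chosen.

**The paths have length at most $B$.** The loss is nonincreasing under both the rule and GF, so $\|\nabla\ell\|\le A$. This suffices in case (a).

In case (b), as long as the length is at most $B$, both flows satisfy
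$$\dot\ell\le-\tfrac\alpha2\|\nabla\ell\|^2\le-\alpha\mu\ell.$$
Then $\|\nabla\ell\|\le Ae^{-\alpha\mu t/2}$, so the length never reaches $B$. This also proves the rate for GF.

GD with step size $\eta\Delta$ is the Euler scheme for equation 1 along the polygonal path with increments $-\Delta\nabla\ell(W^{(k)})$. Take $\Delta\le1$, and suppose inductively that this path has length at most $B$ and that its gradients have norm at most $A$.

Each local error is bounded by a constant times the squared increment. By the discrete Grönwall inequality, the iterates stay within $O(\Delta)$ of the exact solution driven by that path, and hence in a fixed bounded set. On bounded sets, $\nabla L$ is Lipschitz uniformly over the class of losses. For small $\Delta$, the next step therefore does not increase the loss.

In case (b), we have more precisely
$$W^{(k+1)}=W^{(k)}-\Delta\eta\tau(\nabla\ell)+O(\Delta^2\|\nabla\ell\|^2).$$
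For small $\Delta$, this gives
$$\ell(W^{(k+1)})\le\ell(W^{(k)})-\tfrac{\alpha\Delta}4\|\nabla\ell(W^{(k)})\|^2\le(1-\alpha\mu\Delta/2)\,\ell(W^{(k)}).$$
The length is thus at most $A(T+1)$ in case (a) and $A(\Delta+4/(\alpha\mu))$ in case (b). This closes the induction.

**The trajectories are close.** Let $\hat\xi$ be the state of the rule when it is driven by the network's gradient path. By Theorem 3.1,
$$\dot{\hat\xi}=-V(\hat\xi)\,\nabla\ell\big(\psi(\hat\xi)+e(t)\big),$$
where $\|e\|\le\varepsilon'$ for GF. For GD, $\|e\|\le2\varepsilon'$ once $\Delta$ is small.

On $[0,T]$, Grönwall's inequality gives $\|\psi(\hat\xi(t))-W^\ell(t)\|\le C_T\varepsilon'$. The constant $C_T$ depends on neither the network nor the particular loss. Choosing $(C_T+2)\varepsilon'\le\varepsilon/2$ proves (a).

In case (b), the length remaining after time $T$ is $O(e^{-\alpha\mu T/4})$ for all three paths. Since $P$ is bounded on the reachable set, $\psi(\hat\xi)$ and $W^\ell$ move by $O(e^{-\alpha\mu T/4})$ after that time. These constants do not depend on the network. Choose $T$ first, then $\varepsilon'$, then $\Delta_0$. □

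*Proof of Corollary 3.1.* Let $X^+$ be a right inverse of $X$. Put $\psi(\theta)=X^+F(\theta)$ and $\ell(W)=\frac12\|Y-XW\|^2$. Then $\ell(\psi(\theta))=\frac12\|Y-F(\theta)\|^2$, and all these losses belong to one class $\mathcal L(K,M)$.

Along GF on the nonlinear model, $\int_0^T\|\dot\theta\|^2dt\le M$. Hence $\|\theta(t)-\theta_0\|\le\sqrt{TM}$.

Let $\zeta\ge0$ be a smooth, compactly supported function equal to one on this ball. Then $V=\zeta\,D\psi^*$ defines a descent rule that agrees with the model's GF on $[0,T]$. Apply Theorem 3.2(a) with accuracy $\varepsilon/\|X\|$, and multiply by $X$. □

## F PROOF OF PROPOSITION 3.1

*Proof.* Let $\Pi_+$ be the orthogonal projection of $\mathbb R^{2\times2}$ onto the span of $I$ and $e_1e_2^\top-e_2e_1^\top$, and let $\Pi_-$ be the complementary projection. Both have rank two. Take the Hessian $\mathcal H=\kappa\Pi_++\Pi_-$.

A direct computation gives
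$$\|\Pi_+E\|^2-\|\Pi_-E\|^2=2\det E.$$
By equation 2, $\tau$ is a sum of operators $G\mapsto\langle E,G\rangle E$ with $\det E=0$. Hence $\operatorname{tr}(\Pi_+\tau)=\operatorname{tr}(\Pi_-\tau)$. Call this value $t$.

The symmetric operator $\mathcal H^{1/2}\tau\mathcal H^{1/2}$ has the same eigenvalues as $\tau\mathcal H$. Its compressions to the ranges of $\Pi_+$ and $\Pi_-$ have traces $\kappa t$ and $t$. Therefore $\lambda_{\max}\ge\kappa t/2$ and $\lambda_{\min}\le t/2$, which proves the claim. □
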